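# Finding Almost Every Data Point with Beam Search: The Tradeoff Between Width and Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Navigability guarantees that greedy graph search finds every point of the dataset, but it can require $\Omega(n^{3/2})$ edges or a node of degree $n-1$. Avi and Musco's almost navigable graphs have linear size, but search on them can miss nearly every point. They asked for relaxations that keep a search guarantee.

We require that standard beam search of width $b$, started at a fixed entry point, finds a $\gamma$ fraction of the data points. For fixed $b$ and $\gamma\in(0,1)$, we prove that the maximum out-degree needed in the worst case is $n^{1/(b+1)}$, up to polylogarithmic factors. The upper bound holds for every distance function without ties, and the lower bound holds in $n$-dimensional Euclidean space.

At the cost of a $2^{O(\sqrt{\log n\log\log n})}$ factor in degree, the upper bound holds uniformly in $b$ with fewer than $2n$ edges. Thus greedy search can need degree about $\sqrt n$ to find 1% of the points, while any beam width tending to infinity finds 99% of them on a linear-size graph of degree $n^{o(1)}$. These results concern queries in the dataset. They do not give sublinear query time, which is impossible in this generality.

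## 1 Introduction

Graph-based methods for nearest neighbor search, such as HNSW [12], DiskANN [14], and NSG [9], store a directed graph on a dataset $P$ of $n\ge 2$ points. They answer a query by exploring the graph from an entry point.

We allow any distance function $d:P\times P\to\mathbb R^{\ge0}$ with $d(x,t)=0$ exactly when $x=t$. Neither symmetry nor the triangle inequality is needed. As usual, we assume there are no ties: for each $t$, the values $d(x,t)$ are distinct. We say that $t$ *prefers* $x$ to $y$ if $d(x,t)<d(y,t)$. We write $\log$ for the base 2 logarithm.

The standard query algorithm is *beam search*. Given a width $b\ge1$, an entry point $e$, and a query $t$, it maintains a set of *discovered* points, initially $\{e\}$. While one of the $b$ discovered points nearest to $t$ is unexpanded, it *expands* the nearest such point, discovering all of its out-neighbors. It then returns the nearest discovered point. Width $1$ is greedy search. For a target $t\in P$, the search *finds* $t$ if it discovers, and hence returns, $t$.

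### 1.1 Navigability and Its Relaxations

A graph is *navigable* if greedy search finds every $t\in P$ from every start. Every dataset has a navigable graph with $O(n^{3/2})$ edges [6, 8], and this is tight [8, 15]. Avi and Musco [2] call a graph *$\gamma$-almost navigable* if each node has an edge making progress toward a $\gamma$ fraction of the targets. They show that $O(n/(1-\gamma))$ edges suffice. Waizer and Danieli [15] show that this is optimal until it reaches $n^{3/2}$.

**What remains open.** Almost navigability constrains single steps, and it does not control the outcome of a search. Avi and Musco give $\gamma$-almost navigable graphs in which only $1/(1-\gamma)$ points can be found from any start. They ask for relaxations that retain some of the guarantees of navigability. Meanwhile, their experiments show that sparser graphs perform well once the beam width is chosen appropriately.

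A second question concerns maximum degree. If $P$ consists of the origin and $n-1$ slightly perturbed basis vectors, the origin needs $n-1$ out-edges for navigability and $\gamma(n-1)$ for almost navigability. Practical indices, in contrast, cap the degree of every node. Diwan et al. [8] ask whether a relaxed problem or a more flexible search method avoids this obstacle.

### 1.2 Our Contributions

We address both questions by relaxing the outcome of the search.

**Definition 1.** A directed graph on $P$ with a designated entry point $e$ is *$(\gamma,b)$-searchable* if beam search of width $b$ from $e$ finds at least $\gamma n$ of the targets $t\in P$.

Joining $e$ to every other point meets this definition with $n-1$ edges. The real question is how small the *maximum* out-degree can be. Our main result is the following.

**Theorem 1.** *Let $P$ be any set of $n$ points under any distance function without ties. Let $b\ge1$ be an integer, let $\gamma\in(0,1)$, and put $\Lambda=\frac{2\log n}{1-\gamma}$. Each of the following can be constructed in expected polynomial time:*

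*(a) a $(\gamma,b)$-searchable graph with maximum out-degree $n^{1/(b+1)}\,\Lambda^{O(b)}$;*

*(b) a $(\gamma,b)$-searchable graph with at most $(2-\gamma)n$ edges and maximum out-degree $n^{1/(b+1)}\,2^{O(\sqrt{\log n\log\Lambda})}$.*

*The implied constants are absolute.*

The exponent is optimal, even if only a small constant fraction of the points must be found.

**Theorem 2.** *For all $n\ge2$ and $b\ge1$, there is a set of $n$ points in Euclidean $\mathbb R^n$ with the following property. For every $\Delta\ge1$, every graph of maximum out-degree at most $\Delta$, and every entry point, beam search of width $b$ finds at most $\Delta\, n^{b/(b+1)}(16\log n)^{b+1}$ of the points.*

Let $\Delta_\gamma(n,b)$ be the least $\Delta$ such that every $n$-point dataset has a $(\gamma,b)$-searchable graph of maximum out-degree at most $\Delta$.

**Corollary 3.** *Fix $\gamma\in(0,1)$. For each fixed $b$, $\Delta_\gamma(n,b)=\tilde\Theta(n^{1/(b+1)})$. Moreover, as $n\to\infty$, uniformly over all $b\ge1$,*
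$$\Delta_\gamma(n,b)=n^{1/(b+1)}\cdot 2^{\pm O(\sqrt{\log n\log\log n})}.$$

So greedy search needs degree about $n^{1/2}$, width two needs $n^{1/3}$, and each further unit of width gives another polynomial saving. With $O(1/(1-\gamma))$ additional width, the upper bound also holds from a $\gamma$ fraction of all starting points (Corollary 11).

**Overview.** In the hard instance, all targets rank the data in the same order, except that each has a sparse random set of unusually close points. These act as *traps*: once discovered, a trap takes a place in the beam that ordinary points cannot win back. With trap density $n^{-1/(b+1)}$, the search collects $b$ traps and halts before it has narrowed down its target.

The upper bound shows that no dataset is much worse. We move a group of targets along a path of small sets, each of which is hard to beat for that group. A random shift ensures that few targets get stuck, however long the path is. Targets that leave the path do so in small groups, on which we recurse. We also hold back a reserve of points near the targets. When a target leaves the path, its reserve points are closer than everything it saw along the way, except possibly one trap. A target pays for a trap only if its group shrinks by a factor of at least $n^{1/(b+1)}$. After $b$ traps, the group fits in one adjacency list.

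**Scope.** Like navigability, Definition 1 concerns queries in $P$. It bounds the cost of each expansion but not the number of expansions. Section 3 notes that some datasets force $\Omega(n)$ distance computations for every graph and width. Our construction time is polynomial, whereas that of [2] is near-linear.

**Related work.** Prokhorenkova and Shekhovtsov [13] show that beam search permits lower degree for random points on a sphere. Al-Jazzazi et al. [1] obtain approximation guarantees on navigable graphs by changing the stopping rule, and Daliri et al. [7] study the worst-case query cost of graph-based search. Closest to our work, Conroy et al. [5] build graphs of out-degree two on which *opportunistic* greedy search finds every data point of a set in $\mathbb R^m$ in $O(m\log n)$ steps. That search continues however many closer points it has already seen. Our results concern the standard stopping rule, which is the source of the tradeoff. We know of no earlier tight relation between its width and the degree for arbitrary data.

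## 2 Searchable Graphs of Low Degree

In this section we prove Theorem 1. Throughout, let
$$\varepsilon=1-\gamma,\qquad C=\lceil 400\log n/\varepsilon\rceil,\qquad \delta=1/C .$$
For an integer $k\ge2$, let $h=2k\lceil\log(n+1)\rceil$. Both parts of the theorem follow from one statement.

**Proposition 4.** *Let $k\ge2$ and $1\le L\le\log n$ be integers, and let $M$ satisfy*
$$M\ge 2h/\delta^3,\qquad M^{b+1}\ge n,\qquad k^LM\ge n .$$
*In expected polynomial time one can construct a $(\gamma,b)$-searchable graph with at most $(1+3h^2/M)n$ edges and maximum out-degree at most $N_0:=M\delta^{-6L-4}$.*

*Proof of Theorem 1.* (a) If $b>\log n$, join the entry point to all other points. Otherwise take $k=\lceil n^{1/(b+1)}\rceil$, $L=b$, and $M=2h/\delta^3$. The hypotheses hold because $M\ge k$, and $N_0=n^{1/(b+1)}\Lambda^{O(b)}$.

(b) If $C\ge n$, again join the entry point to all other points. Otherwise take
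$$L=\Big\lceil\sqrt{\log n/\log C}\Big\rceil,\qquad k=\lceil n^{1/L}\rceil,\qquad M=\max\{n^{1/(b+1)},\,h^2/\delta^3\}.$$
Then $3h^2/M\le\varepsilon$, and
$$\log N_0\le\frac{\log n}{b+1}+O\Big(\frac{\log n}{L}+L\log C\Big)=\frac{\log n}{b+1}+O\big(\sqrt{\log n\log\Lambda}\big).\qquad\square$$

### 2.1 Two Tools

The first tool is a small set that no single point beats for many targets. Such sets are known in social choice as approximately stable committees or undominated sets, and size $O(k)$ is achievable [3, 11]. We include a short proof of a weaker bound. It uses the same averaging as the clique arguments of [2, 6].

**Claim 5.** *For nonempty $T,Y\subseteq P$, one can find in expected polynomial time a nonempty $S\subseteq Y$ with $|S|\le h$ such that, for every $y\in Y$, at most $|T|/k$ targets in $T$ prefer $y$ to all points of $S$.*

*Proof.* Start with $V=Y$, and draw $2k$ independent uniform points from $V$. Let $V'$ consist of the $y\in V$ that more than $|T|/k$ targets prefer to the whole sample. By symmetry, a fixed target prefers a uniform $y\in V$ to the whole sample with probability at most $1/(2k+1)$. Hence $\mathbb E|V'|\le k|V|/(2k+1)$, and $|V'|\le|V|/2$ with probability at least $1/(2k+1)$.

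Resample until this happens, add the sample to $S$, and replace $V$ by $V'$. After at most $\lceil\log(n+1)\rceil$ repetitions, $V$ is empty. $\square$

The second tool keeps targets from getting stuck. It is a shifting argument in the spirit of [10]. Let $z_1,z_2,\dots$ be a sequence of distinct reals. A shift $\sigma\ge0$ defines the blocks
$$I_u=\{\sigma+(u-1)C+1,\dots,\sigma+uC\},\qquad u\ge1.$$
Say that $\sigma$ *stalls at* $\sigma+uC$, where $u\ge1$, if both of the following hold:

- On each of $I_1,\dots,I_u$, the minimum of $z$ is at the last index.
- The value $z_{\sigma+uC}$ is smaller than all values on $I_{u+1}$.

**Claim 6.** *Among any $C$ consecutive shifts, at most one stalls.*

*Proof.* Suppose that $\sigma$ stalls at $v$ and $\sigma'$ stalls at $v'$, where $0<|\sigma-\sigma'|<C$. Then $v\not\equiv v'\pmod C$, and we may assume $v<v'$. Since $v\ge\sigma+C>\sigma'$, the index $v$ lies in a block of $\sigma'$ whose last index $v''$ satisfies $v''\le v'$ and $v<v''<v+C$. The stall of $\sigma'$ gives $z_{v''}<z_v$. The stall of $\sigma$ gives $z_v<z_{v''}$, a contradiction. $\square$

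### 2.2 The Construction

We build the graph recursively. Each node receives its list of out-neighbors at most once, and that list is never changed. Along the way we *discard* some targets, meaning that we no longer promise to find them. They remain available as nodes where specified. Put
$$s_i=\delta^{3i+2},\qquad M_i=M\delta^{-3i}.$$

**Definition 2.** A *subproblem* of level $i$ and trap count $j$ consists of a root $r$, a target set $T$, a pool $Q$, and weights $w:T\times Q\to\mathbb R^{\ge0}$ satisfying the following.

- **(I1)** The sets $\{r\},T,Q$ are disjoint. The root has no list yet, and no edge touches $T\cup Q$. Also $|Q|\le|T|\le\min\{n/k^i,\ n/M^j\}$.
- **(I2)** Every row sum $\sum_x w(t,x)$ equals $s_i$. Every column sum $\sum_t w(t,x)$ is at most $1$. Every entry is at most $M_i/|T|$.
- **(I3)** For each $t\in T$, the search for $t$ selects $r$ for expansion after expanding only nodes whose lists are already fixed. At that moment there is a set $Z_t$ of at most $j$ points, each expanded or equal to $r$, such that $t$ prefers every $x$ with $w(t,x)>0$ to every discovered point outside $Z_t$.

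Informally, $Z_t$ accounts for the occupied places in the beam. The weights certify that each target has many ways to continue, and that deleting a few pool points harms only a few targets.

If $|T|\le N_0$, we give $r$ the list $T$ and call it a *terminal list*. By (I3), all targets in $T$ are then found.

Otherwise, write $N=|T|$ and $s=s_i$. Since $N>N_0\ge M$, (I1) and the hypotheses of Proposition 4 give
$$i\le L-1\qquad\text{and}\qquad j\le b-1. \tag{1}$$
Define
$$\ell=\Big\lfloor \frac{sN}{M_i}\Big\rfloor,\qquad p=\frac1{\delta\ell},\qquad a=\lfloor\delta^2\ell\rfloor,\qquad c=\Big\lceil\frac{\delta N}{M_i}\Big\rceil,\qquad m=C^2\ell .$$
By (1), $sN/M_i\ge\delta^{-8}$. It follows that $p\le1$ and
$$a\ge\delta^{-6},\qquad pa\le\delta,\qquad \frac{\delta s}{4}\le\frac ac\le\delta s,\qquad 2mh\le\frac{2hsN}{\delta^2M_i}\le\delta sN. \tag{2}$$
We process the subproblem in four steps.

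**Step 1: Set aside a reserve.** Let $X=T\cup Q$, so $N\le|X|\le2N$. Go through the targets $t\in T$ in any order. Each *claims* the set $B_t$ of its $a$ nearest points among those points of $X$ that have fewer than $c$ claims so far. (This is serial dictatorship with capacities.) At most $aN/c\le\delta sN$ points ever receive $c$ claims, so enough points are always available.

Let $F$ be the set of points with $c$ claims at the end. Let $R_0$ be a uniformly random subset of $X$ of size $\lceil\delta|X|\rceil$. Put
$$R=F\cup R_0,\qquad Y=X\setminus R,\qquad A_t=B_t\cap R .$$
Then $|R|\le4\delta N$. Call the points of $B_t\cap Y$ the *traps for $t$*. Points of $Y$ never reach $c$ claims, so:

- **(R1)** Target $t$ prefers every point of $B_t$ to every point of $Y$ that is not a trap for $t$.
- **(R2)** Each point of $Y$ is a trap for fewer than $\delta N/M_i$ targets.

**Step 2: Build a path of sets.** For $v=2m,2m-1,\dots,1$, obtain $S_v$ by applying Claim 5 to $T$ and $Y\setminus(S_{v+1}\cup\dots\cup S_{2m})$. By (2), the union $U$ of these sets has size at most $2mh\le\delta sN$, so $Y$ is never exhausted. We have:

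- **(S)** If $y\in Y\setminus(S_v\cup\dots\cup S_{2m})$, then at most $N/k$ targets in $T$ prefer $y$ to all points of $S_v$.

Choose $\sigma$ uniformly from $\{0,\dots,m-1\}$. Put $V_0=\{r\}$, and for $1\le u\le\ell$ put
$$W_u=S_{\sigma+(u-1)C+1}\cup\dots\cup S_{\sigma+uC},\qquad V_u=S_{\sigma+uC}.$$

**Step 3: Move the targets along the path.** Discard the targets in $R\cup U$. The other targets are *active* and *located* at $r$. In round $u=1,\dots,\ell$, all active targets are located in $V_{u-1}$, and we fix the lists of the nodes in $V_{u-1}$ as follows. All sampling is independent.

- **(a)** Put $W_u$ in every one of these lists.
- **(b)** Sample each previously unsampled point of $S_1\cup\dots\cup S_\sigma$ with probability $p$. Put the sampled points in every one of these lists.
- **(c)** Sample each active target with probability $p$. Put each sampled target in the list of its own location only.
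- **(d)** If $u=1$, sample each point of $Q\setminus(R\cup U)$ with probability $p$. Put the sampled points in the list of $r$.

Targets sampled in (c) are *served* and become inactive. Any other active target $t$ is discarded, and becomes inactive, if one of these events occurs:

- **(E1)** $u=1$, and the sample in (d) contains a trap for $t$ or contains no $x$ with $w(t,x)>0$.
- **(E2)** $u\ge2$, and $t$ prefers its location to all points of $W_u$.
- **(E3)** $W_u$ contains a trap for $t$.
- **(E4)** Rules (b) and (c) together put two or more traps for $t$ in the list of its location.

Each remaining active target moves to its nearest point $y$ in the list of its location. If $y\in V_u$, it stays active. Otherwise it *exits at $y$* and becomes inactive. Targets still active after round $\ell$ are discarded.

Rule (b) is there to make (E3) unlikely. If the path contains many traps for $t$, then $t$ tends to meet a single sampled trap, and exit, before the path brings it to the others.

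**Step 4: Form new subproblems.** Consider each point $y$ at which some targets exit. If $y$ is a trap for less than a $\delta$ fraction of them, discard those for which it is a trap and set $j_y=j$. Otherwise set $j_y=j+1$. Next, discard the exiting targets with $|A_t|<\delta a/2$. Let $T_y$ be the targets that remain at $y$, and let $N_y=|T_y|$.

For $x\in R$, let $\nu(x)\le c$ be the number of targets in $T$ that claimed $x$, and let $\nu_y(x)$ be the number of these in $T_y$. Each claimed $x\in R$ independently picks one of its $\nu(x)$ claimants uniformly at random. It joins the pool $Q_y$ if that claimant is in $T_y$.

For $t\in T_y$ and $x\in A_t$, call the pair $(t,x)$ *typical* if $\nu_y(x)\ge\delta^2\nu(x)N_y/N$. Define
$$w_y(t,x)=\begin{cases}\dfrac{\nu(x)}{c\,\nu_y(x)}&\text{if $(t,x)$ is typical and }x\in Q_y,\\[2mm] 0&\text{otherwise.}\end{cases}$$

If $N_y\le N_0$, give $y$ the terminal list $T_y$. Otherwise, discard the targets whose row sum is below $s_{i+1}$, and scale the other rows down to sum to $s_{i+1}$. If fewer than $|Q_y|$ targets remain, discard them all. If not, recurse on them with root $y$, pool $Q_y$, level $i+1$, and trap count $j_y$.

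### 2.3 Correctness

All points placed in lists in Step 3 lie in $Y$. So, by (R1), if the list of $t$'s location contains a trap for $t$, then its nearest point is a trap. Unless (E3) occurs, this point is outside $V_u$. We record the consequence:

- **(T)** If the list of an active target's location contains a trap for that target, the target is inactive after that round.

**Claim 7.** *Every served target is found, as is every target placed in a terminal list in Step 4. Every recursive call receives a valid subproblem.*

*Proof.* **Disjointness.** An exit point is a point of $U$ outside all the $V_u$, a served target, or a point sampled in (d). Hence it receives no list in Step 3. The sets $T_y$ consist of unsampled targets outside $R\cup U$, and the pools $Q_y$ are disjoint subsets of $R$. So the new roots, target sets, and pools are all pairwise disjoint, and no edge from Step 3 touches a new target set or pool. In particular, recursive calls do not interfere with each other.

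**The search follows the moves.** Suppose $t$ moves to $v_1,\dots,v_u$ in rounds $1,\dots,u$. Let $D$ be the set of points discovered before $r$ is expanded. Since (E1) did not occur, the list of $r$ contains a point $x_0$ that is not a trap for $t$ and has $w(t,x_0)>0$. By (I3), $t$ prefers $x_0$ to all of $D\setminus Z_t$.

The point $v_1$ is at least as near to $t$ as $x_0$. Each later $v_{u'}$ is the nearest point in the list of $v_{u'-1}$, and it is nearer than $v_{u'-1}$ because (E2) did not occur. By induction, when $v_{u'}$ is discovered it is the nearest discovered point outside $Z_t$. All points of $Z_t$ have been expanded by then, and $|Z_t|\le b-1$ by (1). So $v_{u'}$ is expanded next.

It follows that the search for a served target expands the node pointing to that target. Likewise, the search for a target that exits at $y$ expands $y$. This proves the first sentence of the claim.

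**Property (I3).** Let $t\in T_y$. By (T), the lists read by $t$ in Step 3 before its last round contain no trap for $t$. By (E1), (E3), and (E4), the last list contains at most one. If there is one, it is $y$.

Add $y$ to $Z_t$ if it is a trap for $t$. By the rule defining $j_y$, the resulting set has size at most $j_y$. If $w_y(t,x)>0$, then $x\in B_t$. By (R1), $t$ prefers $x$ to every non-trap discovered in Step 3. These include $x_0$, so $t$ also prefers $x$ to all of $D\setminus Z_t$.

**Property (I1).** It remains to check sizes. The point $y$ is placed in lists in only one round $u$. It lies in $Y\setminus(S_{\sigma+uC}\cup\dots\cup S_{2m})$, and every target exiting at $y$ prefers it to all of $V_u$. By (S), at most $N/k$ targets exit at $y$.

If $j_y=j+1$, then $y$ is a trap for at least a $\delta$ fraction of these targets. By (R2), their number is then at most $N/M_i\le N/M$. The bound on the pool size is enforced in Step 4.

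**Property (I2).** Column $x$ has at most $\nu_y(x)$ nonzero entries, so its sum is at most $\nu(x)/c\le1$. By the definition of a typical pair,
$$w_y(t,x)\le\frac{N}{\delta^2cN_y}\le\frac{M_{i+1}}{N_y}. \tag{3}$$
Removing rows and scaling rows down preserve the required bounds. $\square$

### 2.4 Counting Discarded Targets

**Claim 8.** *In expectation, Step 3 discards at most $21\delta N$ targets.*

*Proof.* At most $|R|+|U|\le5\delta N$ targets are discarded at the start. A given target stays active through all rounds with probability at most $(1-p)^\ell\le e^{-1/\delta}\le\delta$. We now bound the four events. For $1\le f\le a$ we have $pf\le1$, and hence
$$1-(1-p)^f\ge pf/2. \tag{4}$$

**(E1).** The columns of $w$ in $F\cup U$ have total weight at most $2\delta sN$. Each point lies in $R_0$ with probability at most $2\delta$, so the columns in $R_0$ have expected total weight at most $2\delta sN$. In expectation, therefore, at most $8\delta N$ rows have more than $s/2$ weight on $R\cup U$.

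By (I2), every other row has at least $sN/(2M_i)\ge\ell/2$ positive entries outside $R\cup U$. The sample in (d) misses all of them with probability at most $e^{-1/(2\delta)}\le\delta$. It contains a trap for a given target with probability at most $pa\le\delta$. The expected loss from (E1) is thus at most $10\delta N$.

For the other events, fix a target $t$ and condition on $R$ and $S_1,\dots,S_{2m}$.

**(E2).** Put $z_v=\min_{x\in S_v}d(x,t)$. If (E2) occurs in round $u$, then for every $u'<u$ the nearest point of $W_{u'}$ lies in $V_{u'}$ and is the point to which $t$ moved. Hence $\sigma$ stalls at $\sigma+(u-1)C$. Since $C$ divides $m$, Claim 6 bounds the probability by $\delta$.

**(E3).** Let $v_1<\dots<v_g$ be the indices of the sets $S_v$ containing a trap for $t$, so $g\le a$. For a shift $\sigma$, let $f$ be the number of these indices that are at most $\sigma$. If $f=g$, the event cannot occur. Otherwise it requires that $\rho=\lceil(v_{f+1}-\sigma)/C\rceil$ is at most $\ell$, and that $t$ is active at the start of round $\rho$.

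There are at least $f$ traps in $S_1\cup\dots\cup S_\sigma$. By (T), $t$ can be active at the start of round $\rho$ only if rule (b) sampled none of them earlier. This has probability at most $(1-p)^{f(\rho-1)}$. Each pair $(f,\rho)$ arises from at most $C$ shifts. Treating $f=0$ separately and using (4), the probability of (E3) is at most
$$\frac Cm\Big(\ell+\sum_{f=1}^{a}\frac{2}{pf}\Big)\le\frac{C\ell}{m}\big(1+2\delta(1+\ln n)\big)\le3\delta .$$

**(E4).** Condition on the history before a round at whose start $t$ is active. The number $\xi$ of traps that (b) and (c) put in the list of its location is binomial with parameters $f\le a$ and $p$. By (4),
$$\Pr[\xi\ge2]\le (pf)^2/2\le\delta\Pr[\xi\ge1].$$
By (T), there is at most one round in which $t$ starts active and $\xi\ge1$. Summing over rounds bounds the probability of (E4) by $\delta$.

The total is $(5+1+10+1+3+1)\delta N=21\delta N$. $\square$

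**Claim 9.** *In expectation, Step 4 discards at most $11\delta N$ targets.*

*Proof.* The rule defining $j_y$ discards at most $\delta N$ targets over all $y$.

The variable $|B_t\cap R_0|$ is hypergeometric. Its mean is at least $\delta a$, and its variance is at most its mean. By Chebyshev's inequality, $|A_t|<\delta a/2$ has probability at most $4/(\delta a)\le\delta$. This costs at most $\delta N$ targets in expectation.

Now condition on all the sets $T_y$ and $A_t$. The number of atypical pairs is at most
$$\sum_{x\in R}\sum_y\delta^2\nu(x)\frac{N_y}{N}\le\delta^2aN .$$
So at most $4\delta N$ targets belong to more than $\delta a/4$ atypical pairs. Count all of them as lost.

Any other $t\in T_y$ belongs to at least $\delta a/4$ typical pairs. A point $x$ joins $Q_y$ with probability $\nu_y(x)/\nu(x)$, so each typical pair contributes exactly $1/c$ to the expected row sum. By (2), the row sum has mean
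$$\mu\ge\frac{\delta a}{4c}\ge\frac{\delta^2s}{16}\ge2s_{i+1}.$$
Its terms are independent, so by (3) its variance is at most $\mu M_{i+1}/N_y$. If $N_y>N_0$, Chebyshev's inequality and (1) show that the row sum falls below $s_{i+1}$ with probability at most
$$\frac{4M_{i+1}}{\mu N_y}\le\frac{2M_{i+1}}{s_{i+1}N_0}\le2\delta^2\le\delta .$$

Finally, the test on pool size discards at most $\sum_y|Q_y|\le|R|\le4\delta N$ targets. The total is $(1+1+4+1+4)\delta N=11\delta N$. $\square$

It remains to start the recursion without using a place in the beam.

**Claim 10.** *If $n>N_0$, one can choose an entry point and discard at most $6\delta n$ targets in expectation so that the remaining targets, if any, form a subproblem of level $0$ and trap count $0$.*

*Proof.* Take any set $Q^+$ of $\lceil\delta n\rceil\le2\delta n$ points and discard them as targets. Choose the entry point $r$ uniformly from $Q^+$, and let $Q=Q^+\setminus\{r\}$.

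For $t\notin Q^+$, the number of points of $Q$ that $t$ prefers to $r$ is uniform on $\{0,\dots,|Q^+|-1\}$. Discard $t$ if this number is below $\delta^2n$, which has probability at most $2\delta$. Otherwise, give weight $1/n$ to each such point and scale the row down to sum to $s_0=\delta^2$.

If fewer than $|Q|\le2\delta n$ targets remain, discard them too. If not, (I1)–(I3) hold with $Z_t=\emptyset$. $\square$

*Proof of Proposition 4.* If $n\le N_0$, join any entry point to all other points. Otherwise, run the construction starting from Claim 10.

**Success rate.** By Claim 7, every target that is never discarded is found. Subproblems of the same level have disjoint target sets, and Steps 1–4 run only at levels $0,\dots,L-1$. By Claims 8–10, the expected number of discarded targets is at most
$$(6+32L)\delta n\le38L\delta n\le\varepsilon n/10.$$
With probability at least $9/10$, at most $\varepsilon n$ targets are discarded.

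**Degree.** Terminal lists have size at most $N_0$. Any other list consists of at most $Ch\le N_0/2$ points from (a), together with sampled points. Conditioned on the past, the number of sampled points is binomial with mean at most
$$2Np\le\frac{4M_i}{\delta s_i}\le\frac{N_0}{12}.$$
By a Chernoff bound, it exceeds $N_0/2$ with probability at most $2^{-N_0/2}\le1/(10n)$. At most $n$ lists are created. So, with probability at least $9/10$, all have size at most $N_0$.

**Size.** A point that lies in the set $U$ of some subproblem has in-degree at most $h$. Every other point has in-degree at most $1$. By (2), a subproblem of level $i$ has $h|U|\le2h^2\delta^{6i}N/M$. Summing over subproblems and levels gives at most $n+3h^2n/M$ edges.

The construction takes expected polynomial time and succeeds with probability at least $4/5$. We can test success by checking the degrees and running all $n$ searches, and we repeat until it succeeds. $\square$

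### 2.5 Other Starting Points

**Corollary 11.** *Take either graph constructed for Theorem 1, and add an edge from every other point to the entry point $e$. Then there are at least $\gamma n$ starting points from each of which beam search of width $b+\lceil2/(1-\gamma)\rceil+1$ finds at least $\gamma n$ targets.*

*Proof.* The new edges do not affect searches from $e$. If $e$ is joined to all other points, the statement is immediate, so assume the recursive construction was used.

A subproblem with $N>N_0$ creates at most $|U|+1\le2\delta N$ lists in Step 3. Thus at most $2L\delta n\le\varepsilon n/2$ nodes have such lists. Terminal lists are disjoint, so at most $\varepsilon n/2$ of them have size above $2/\varepsilon$. Let $z$ be any of the at least $\gamma n$ remaining nodes, and let $J$ consist of $z$ and its original list. Then $|J|\le2/\varepsilon+1$. Members of terminal lists have no original out-edges, so every edge leaving $J$ goes to $e$.

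Fix a target, and let $v_0=e,v_1,\dots$ be the nodes expanded by the width-$b$ search from $e$. The wider search first expands $z$, after which it has discovered $J\cup\{e\}$. Suppose it has expanded $v_0,\dots,v_{u-1}$ and otherwise only points of $J$. Its discovered set is then that of the original search together with $J$. So $v_u$ is among its $b+|J|$ nearest discovered points, and any nearer unexpanded point lies in $J$. Hence $v_u$ has been expanded already, or will be before any other point outside $J$. By induction, the wider search discovers everything that the original search does. $\square$

## 3 A Matching Lower Bound

We now prove Theorem 2. Neighborhoods with small overlap also underlie the lower bounds for navigability in [8, 15], and [15] likewise realizes a graph by perturbing a simplex. We add a common ranking of the points. It keeps the search from learning anything about its target between one trap and the next.

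*Proof of Theorem 2.* Put
$$\eta=n^{-1/(b+1)},\qquad\lambda=\lceil3\ln n/\eta\rceil,\qquad\kappa=\lceil(b+3)\log n\rceil .$$

**The dataset.** There is an undirected graph $H$ on $\{1,\dots,n\}$ such that:

- **(H1)** Any two disjoint sets of $\lambda$ vertices are joined by an edge.
- **(H2)** Any $b+1$ distinct vertices have fewer than $\kappa$ common neighbors.

Indeed, include each edge independently with probability $\eta$. Then (H1) fails with probability at most $n^{2\lambda}e^{-\eta\lambda^2}\le n^{-\lambda}\le1/8$. Property (H2) fails with probability at most
$$n^{b+1}\binom n\kappa\eta^{(b+1)\kappa}\le\frac{n^{b+1}}{\kappa!}\le n^{b+1}2^{1-\kappa}\le\frac12 .$$

Let $A$ be the adjacency matrix of $H$, and let $\tau=n^{-2}$. The matrix
$$I+\tau\operatorname{diag}(1,\dots,n)+\frac{\tau n}{2}A$$
is positive definite because $\|A\|\le n$. It is therefore the Gram matrix of points $p_1,\dots,p_n\in\mathbb R^n$. For $x\ne t$,
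$$\|p_x-p_t\|^2=2+\tau(x+t-nA_{xt}).$$
Identify points with their indices. Target $t$ ranks itself first, then its $H$-neighbors in index order, and then all other points in index order. Call the $H$-neighbors of $t$ *marked*.

**The possible searches.** Fix a search graph of maximum out-degree at most $\Delta$ and an entry point $e$. View a search as discovering points one at a time, starting with $e$ and reading each list in index order. Until $t$ is discovered, the next discovery depends only on the earlier discoveries and on which of them are marked.

Say that $t$ *reaches* $\mathbf y=(y_1,\dots,y_j)$ if these are the first $j$ marked points discovered, in order, and $t$ has not been discovered before $y_j$. Every target reaches the empty sequence.

For a sequence $\mathbf y$ that some target reaches, run the search with the ranking that puts the points of $\mathbf y$ first and all other points after them, each part in index order. Call the discoveries after $y_j$ the *continuation* of $\mathbf y$. For the empty sequence, the continuation is the whole run. The search for any target that reaches $\mathbf y$ agrees with this run up to and including the first discovery of the target or of another marked point. If neither occurs, it agrees until the end.

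Let $Z(\mathbf y)$ be the first $\lambda$ points of the continuation, or all of it if it is shorter. Form a tree of depth at most $b$, rooted at the empty sequence. The children of $\mathbf y$ are the sequences $(\mathbf y,z)$ with $z\in Z(\mathbf y)$ that some target reaches. There are at most $\lambda^j$ nodes at depth $j$. Charge each found target to the deepest node it reaches.

**Nodes of depth less than $b$.** Suppose $t\notin Z(\mathbf y)$ is charged to such a node $\mathbf y$. Then $t$ has no $H$-neighbor in $Z(\mathbf y)$, since otherwise it would reach a child. Also $|Z(\mathbf y)|=\lambda$, since otherwise the search would halt without finding $t$. By (H1), there are fewer than $\lambda$ such targets.

Including the targets in $Z(\mathbf y)$, at most $2\lambda$ are charged to $\mathbf y$. The total charge to these nodes is at most $2\lambda\sum_{j<b}\lambda^j\le4\lambda^b$.

**Nodes of depth $b$.** Let $v$ be the node being expanded when $y_b$ is discovered. It is determined by $\mathbf y$, and we omit it if $y_b=e$. Let $\Gamma$ consist of the out-neighbors of $v,y_1,\dots,y_b$, other than $y_1,\dots,y_b$ themselves. Then $|\Gamma|\le(b+1)\Delta$.

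Suppose $t$ reaches $\mathbf y$, is not in $\Gamma$, and has no $H$-neighbor in $\Gamma$. After the expansion of $v$, the $b$ nearest discovered points are $y_1,\dots,y_b$. Expanding them does not change this, so the search halts without finding $t$.

A target charged to $\mathbf y$ is therefore either in $\Gamma$, or a common $H$-neighbor of $y_1,\dots,y_b,z$ for some $z\in\Gamma$. By (H2), there are at most $(b+1)\Delta\kappa$ such targets.

Since $\lambda\le4n^{1/(b+1)}\log n$ and $4+(b+1)\kappa\le4^{b+1}\log n$, the number of targets found is at most
$$\lambda^b\big(4+(b+1)\kappa\Delta\big)\le\Delta\,n^{b/(b+1)}(16\log n)^{b+1}.\qquad\square$$

*Proof of Corollary 3.* The upper bounds are Theorem 1. Once $\gamma n>1$, at least one edge is needed, and Theorem 2 gives
$$\Delta_\gamma(n,b)\ge\max\Big\{1,\ \frac{\gamma\,n^{1/(b+1)}}{(16\log n)^{b+1}}\Big\}.$$
This proves the statement for fixed $b$. For the uniform statement, use the second term when $b+1\le\sqrt{\log n/\log\log n}$. Otherwise $n^{1/(b+1)}\le2^{\sqrt{\log n\log\log n}}$, and the first term suffices. $\square$

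**Query time.** If $H$ has no edges, the dataset above is, in reverse order, a self-approaching sequence in the sense of [5]. For any graph, entry point, and width, all searches then follow one fixed sequence of discoveries until they meet their target. At most $q$ targets can be found within $q$ distance computations. So no version of Theorem 1 for arbitrary data can promise sublinear query time.

## 4 Discussion

Asking beam search to find almost all data points gives a relaxation of navigability that keeps a search guarantee and allows linear size and small maximum degree. It also quantifies the value of the beam: for fixed $\gamma$, width $b$ brings the worst-case degree exponent to exactly $1/(b+1)$.

Three questions remain. First, our construction gives up on the points it uses for routing. Can *all* data points be found with degree and width $n^{o(1)}$? Second, can the factor $2^{O(\sqrt{\log n\log\log n})}$ be removed, giving constant degree at polylogarithmic width? Third, our lower bound uses dimension $n$. The results of [5] suggest that low-dimensional Euclidean data may admit a better tradeoff, together with fast queries under the standard stopping rule.
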